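\documentclass[11pt]{article}
\usepackage{a4,parskip,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dl}{d_{\rm lin}}
\newcommand{\LL}{{\bf L}}
\newcommand{\KL}{{\rm KL}}

\begin{document}

\centerline{\bf Non-linear losses and the geometry of the penalty}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract} We study M-estimators penalized by an arbitrary norm, for non-linear losses without index structure. The tuning parameter $\lambda$ is of order $\sqrt{d/n}$ for an effective dimension $d$. For losses with finitely many bounded derivatives, we bound $d$ above and below in terms of the number of vertices of polytopes approximating the unit ball. The constants depend neither on the norm nor on the number of parameters $p$. In particular, $\lambda\asymp\sqrt{\log p/n}$ is valid for all smooth losses only if the penalty is, to any given accuracy, an $\ell_1$-penalty on a dictionary of polynomial size. For symmetric norms and analytic losses, $d$ has instead the same order as in the linear model. For symmetric norms, the sample size of the linear model always suffices exactly when the class of losses is quasi-analytic.

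\section{Introduction}

Consider independent observations $X_1,\dots,X_n$ and real-valued losses $\rho_\theta$, indexed by $\theta\in\Theta\subset\R^p$, where $p$ may be much larger than $n$. Write $P_n\rho_\theta:=\sum_i\rho_\theta(X_i)/n$ and $P\rho_\theta:=\E P_n\rho_\theta$. Given a norm $\Omega$, with unit ball $B$ and dual norm $\Omega_*$, the penalized M-estimator is
$$\hat\theta\in\arg\min_{\theta\in\Theta}\{P_n\rho_\theta+\lambda\Omega(\theta)\}.$$
The tuning parameter $\lambda$ has to dominate the increments of the process $(P_n-P)\rho_\theta$. When this process is linear in $\theta$, the dual norm inequality gives the right value. For the Lasso it is $\lambda\asymp\sqrt{\log p/n}$.

Van de Geer \cite{vdG} asked whether this value remains appropriate for non-linear losses. She proved by generic chaining that it does when the loss is a Lipschitz function of a fixed number of linear predictors (see also \cite{Maurer}). Her bound for general losses needs $p\le n$ and involves a condition number. Later work on non-convex M-estimation with $p\gg n$ controls the empirical process through an index structure \cite{MBM,BP}, or model by model \cite{EvdG}. Some assumption is needed: Feldman \cite{Feldman} showed that for merely Lipschitz losses, uniform convergence over the $\ell_1$-ball can require a sample size proportional to $p$.

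We ask the question for all penalties at once. Which geometric quantity determines $\lambda$ when the loss is only known to be smooth, and when is it the same as in the linear model?

For $u,v\in\R^n$, put $\langle u,v\rangle_n:=\sum_iu_iv_i/n$ and $\|u\|_n^2:=\langle u,u\rangle_n$. We regard the losses at the $n$ observations as one map $F:B\to\R^n$, and write
$$\|D^jF(\theta)\|:=\sup_{h_1,\dots,h_j\in B}\|D^jF(\theta)[h_1,\dots,h_j]\|_n .$$

\begin{condition}[Smoothness condition]\label{cond}
Let $\LL=(L_1,L_2,\dots)$ be a finite or infinite sequence. We have $F(0)=0$, and for each index $j$ of the sequence, $D^jF$ is continuous on $B$ with $\|D^jF\|\le L_j$.
\end{condition}

For the $\ell_1$-norm, these are bounds on the $\|\cdot\|_n$-norms of the partial derivatives, and $L_1$ corresponds to the constant $K_n$ of \cite{vdG}. With $\eps$ a Rademacher vector in $\R^n$, let
$$E_n(F):=\E\sup_{\theta\in B}|\langle F(\theta),\eps\rangle_n|,\qquad r_n(\LL):=\sup_FE_n(F),\qquad d(\LL):=\sup_n\,n\,r_n(\LL)^2,$$
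where $F$ runs over the maps satisfying Condition \ref{cond}. We call $d(\LL)$ the {\it effective dimension}. We write $d_k$ when $\LL$ consists of $k$ ones, and $\dl$ in the linear case $\LL=(1,0)$.

For $0<\eta\le1/2$, let $V(\eta)$ be the least number of points $a_l\in B$ whose convex hull contains $(1-\eta)B$. The $\ell_1$-penalty on this dictionary, $\min\{\|c\|_1:\theta=\sum_lc_la_l\}$, lies between $\Omega(\theta)$ and $\Omega(\theta)/(1-\eta)$. Our main result, Theorem \ref{main}, states that for every norm and every $k\ge2$,
\begin{equation}\label{main.eq}
c_k\sup_{0<\eta\le1/2}\eta^k\sqrt{\log V(\eta)}\ \le\ \sqrt{d_k}\ \le\ C_k\int_0^{1/2}\eta^{k-2}\sqrt{\log V(\eta)}\,d\eta .
\end{equation}
These bounds have the form of Sudakov's and Dudley's, with vertex numbers in place of covering numbers. The upper bound shows that two derivatives suffice for $\lambda\asymp\sqrt{\log p/n}$ with the $\ell_1$-penalty, for all $p$. The lower bound shows that only $\ell_1$-penalties can behave in this way: if $d_k=O(\log p)$, then $V(\eta)$ is polynomial in $p$ for each fixed $\eta$.

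For analytic losses the answer is different. Call $\Omega$ {\it symmetric} if it is invariant under permutations and sign changes of the coordinates. For every symmetric norm, analytic losses have effective dimension of order $\dl$ (Theorem \ref{analytic}). The difference can be exponential. For the sorted $\ell_1$-penalty \cite{SLOPE} with the usual logarithmic weights, the effective dimension has order $\log p$ for analytic losses, whereas $d_k$ has order $p$ for every $k\ge2$. The dividing line is the Denjoy--Carleman condition (Theorem \ref{quasi}). Without symmetry, the linear value can fail already for quadratic losses (Theorem \ref{quadratic}).

Our upper bounds replace $\theta$ by an unbiased random vector that carries little information. For polytopes this is Maurey's method \cite{Pisier}. Gonz\'alez, Guzm\'an and Paquette \cite{GGP} applied it to general smooth functions in private optimization, and we adopt their use of finite differences. We also use the antithetic telescoping sum of multilevel Monte Carlo \cite{BG}, and information bounds in the spirit of \cite{RZ,AAV}. Losses supported on disjoint caps of the ball appear in \cite{Feldman}. The new step in the lower bound passes from disjoint caps to approximating polytopes (Theorem \ref{caps}). Classical cap covering theorems \cite{BL} lose factors at least exponential in $p$, which is too much here.

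\subsection{Organization of the paper}

Section \ref{oracle.s} relates the effective dimension to the tuning parameter. Section \ref{tools.s} describes the randomizations. Section \ref{bounds.s} treats linear, smooth, analytic and quasi-analytic losses in turn. Section \ref{geom.s} contains the theorem on caps and the two examples. Section \ref{concl.s} concludes, and Section \ref{proofs.s} proves the two sampling lemmas. Throughout, $c$ and $C$ are positive constants that depend only on their subscripts.

\section{The oracle inequality}\label{oracle.s}

Fix $\theta^*\in\Theta$ and put
$$\Lambda:=\sup_{\theta\in\Theta,\ \theta\ne\theta^*}\frac{|(P_n-P)(\rho_\theta-\rho_{\theta^*})|}{\Omega(\theta-\theta^*)} .$$

\begin{theorem}\label{oracle}
Let $k\ge2$ and $\Theta\subset\theta^*+MB$. Suppose that the map
$$F(x):=\big(\rho_{\theta^*+Mx}(X_i)-\rho_{\theta^*}(X_i)\big)_{i=1}^n/M,\qquad x\in B,$$
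satisfies Condition \ref{cond} with $L_1=\dots=L_k=K_n$, where $K_n$ may be random. Then
$$\E\Lambda\le10\,(\E K_n)\sqrt{d_k/n}.$$
On the event $\{\Lambda\le\lambda/2\}$,
$$P(\rho_{\hat\theta}-\rho_{\theta^*})+\tfrac12\lambda\Omega(\hat\theta)\le\tfrac32\lambda\Omega(\theta^*).$$
\end{theorem}

\begin{proof}
Symmetrization costs a factor 2. Condition on the data and normalize to $K_n=1$. The linear part $DF(0)x$ contributes at most $\sqrt{d_k/n}$. Let $G(x):=F(x)-DF(0)x$. For $j\ge0$, the first $k$ derivatives of $x\mapsto4^jG(2^{-j}x)$ are bounded by 1 on $B$. Hence the shell $2^{-j-1}<\Omega(x)\le2^{-j}$ contributes at most $2^{1-j}\sqrt{d_k/n}$ to $\E\sup_x|\langle G(x),\eps\rangle_n|/\Omega(x)$. Summing over $j$ gives the first claim.

On $\{\Lambda\le\lambda/2\}$, the definition of $\hat\theta$ gives
$$P(\rho_{\hat\theta}-\rho_{\theta^*})+\lambda\Omega(\hat\theta)\le\tfrac12\lambda\Omega(\hat\theta-\theta^*)+\lambda\Omega(\theta^*).$$
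The second claim follows by the triangle inequality.
\end{proof}

The same peeling argument applies to other sequences $\LL$, with a constant depending on $L_2/L_1$. For the $\ell_1$-penalty, $\{\Lambda\le\lambda_0\}$ is contained in the event ${\cal T}(\theta^*)$ of \cite[Theorem 2.1]{vdG}. The fast rates given there under margin and compatibility conditions therefore apply as well.

\begin{remark}
The order $\sqrt{d_k/n}$ cannot be lowered uniformly in $n$. Take $\Theta=B$, $X_i=(i,\eps_i)$ and $\rho_\theta(X_i)=\eps_iF_i(\theta)$, so that the data are pure noise. The smallest $\lambda$ for which $0$ is a minimizer then has expectation at least $E_n(F)/2$.
\end{remark}

\section{An information inequality and two randomizations}\label{tools.s}

For a random vector $U\in\R^n$, write $\|U\|_{L_2}^2:=\E\|U\|_n^2$.

\subsection{An information inequality}

Let $\theta(\eps)$ maximize $\langle F(\theta),\eps\rangle_n$ over $B$. Since $F(0)=0$ and $\eps$ is symmetric,
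\begin{equation}\label{select}
E_n(F)\le2\,\E\langle F(\theta(\eps)),\eps\rangle_n .
\end{equation}
We bound the right hand side with the following standard lemma (compare \cite{RZ}).

\begin{lemma}\label{info}
Let $W$ be a discrete random variable. Suppose that its conditional law $Q_\eps$ given $\eps$ satisfies $\KL(Q_\eps\|Q)\le I$ for some fixed $Q$. Then for every $\R^n$-valued function $h$ with $\|h(W)\|_{L_2}<\infty$,
$$\E\langle h(W),\eps\rangle_n\le\|h(W)\|_{L_2}\sqrt{2I/n}.$$
\end{lemma}

\begin{proof}
Let $U:=t\langle h(W),\eps\rangle_n-t^2\|h(W)\|_n^2/(2n)$. If $W$ had law $Q$ independently of $\eps$, we would have $\E e^U\le1$. The variational formula for relative entropy therefore gives $\E U\le I$ under the true law. Optimize over $t>0$.
\end{proof}

\subsection{Sampling from a polytope}

An average of $m$ random vertices need not be close to its mean in the norm $\Omega$. A smooth map is nevertheless almost linear there.

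\begin{lemma}\label{maurey}
Let $\Pi$ be a convex body of $\Omega$-diameter at most $\Delta$. Let $F:\Pi\to\R^n$ be twice continuously differentiable with $\|D^2F\|\le K$. Let $Z_1,\dots,Z_m$ be i.i.d.\ in $\Pi$, with mean $\theta$ and average $\bar Z_m$. Then
$$\|F(\bar Z_m)-F(\theta)-DF(\theta)(\bar Z_m-\theta)\|_{L_2}\le22K\Delta^2/m .$$
\end{lemma}

\subsection{Sampling for a symmetric norm}

Let $x_1^*\ge\dots\ge x_p^*$ be the ordered absolute values of the coordinates of $x$. Put
$$l_r:=\lceil\log(ep/r)\rceil,\qquad\beta:=\min_{\|x\|_2=1}\Omega(x),\qquad A:=\beta\max_{x\in B}\sum_{r=1}^px_r^*\sqrt{l_r}.$$

\begin{lemma}\label{poisson}
Let $\Omega$ be symmetric. There are discrete laws $Q$ and $Q_x$, $x\in B$, on $\R^p$ with the following properties. We have $\KL(Q_x\|Q)\le10A^2$. If $Z\sim Q_x$, then $\E Z=x$ and
$$\E\|T(Z-x)\|^2\le4\sup_{h\in B}\|Th\|^2$$
for every linear map $T$ from $\R^p$ into a Hilbert space.
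\end{lemma}

Here $Z$ may lie far outside $B$. This is why the lemma serves for polynomials but not for general smooth maps. Both lemmas are proved in Section \ref{proofs.s}.

\section{Bounds for the symmetrized process}\label{bounds.s}

\subsection{Linear functions}

Let $\Psi:B\to\R^q$ be continuous with $\Psi(0)=0$. Form $F$ by repeating each coordinate of $\sqrt q\,\Psi$ exactly $n/q$ times. This embeds $(\R^q,\|\cdot\|_2)$ isometrically in $(\R^n,\|\cdot\|_n)$. By the central limit theorem, with $g$ standard Gaussian,
\begin{equation}\label{clt}
\liminf_{n/q\to\infty}\sqrt n\,E_n(F)\ge\E\sup_{\theta\in B}|g^T\Psi(\theta)| .
\end{equation}

By Milman's form of Dvoretzky's theorem \cite{MS}, the space $(\R^p,\Omega_*)$ has a subspace of dimension at least $c\log(2p)$ that is 2-isomorphic to a Euclidean space. Taking for $\Psi$ the adjoint of the embedding gives
\begin{equation}\label{dvo}
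d_k\ge\dl\ge c\log(2p).
\end{equation}
In fact $\dl$ has the order of the largest dimension of such a subspace. The bound $\dl\le C\log V(1/2)$ is a classical one of Figiel, Lindenstrauss and Milman \cite{FLM}.

For a symmetric norm, take $\Psi(\theta)=\beta\theta$. Then $\sqrt{\dl}\ge\beta\sum_rx_r^*\E g_r^*$ for every $x\in B$. Using $m$ disjoint blocks of $\lfloor p/m\rfloor$ coordinates, we find
$$\sum_{r\le m}\E g_r^*\ge cm\sqrt{\log(ep/m)}\ge c'\sum_{r\le m}\sqrt{l_r}.$$
Summation by parts yields
\begin{equation}\label{A}
A^2\le C\dl .
\end{equation}

\subsection{Smooth functions}

\begin{theorem}\label{main}
The bounds (\ref{main.eq}) hold for every $k\ge2$, every $p$ and every norm on $\R^p$. The lower bound remains true if each coordinate of $F$ is required to be convex and to satisfy the derivative bounds on its own.
\end{theorem}

We need one lemma for each direction.

\begin{lemma}\label{polytope}
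Let $\Pi$ be a polytope with $V$ vertices and $B\subset\Pi\subset2B$. Let $G:\Pi\to\R^n$ be twice continuously differentiable, with $G(0)=0$, $\|G\|_n\le K_0$ and $\|D^2G\|\le K_2$. Then for $m=1,2,4,\dots$,
$$E_n(G)\le C\big(\sqrt m\,K_0+K_2/\sqrt m\big)\sqrt{\log V/n}.$$
\end{lemma}

\begin{proof}
Given $\eps$, let $Z_1,Z_2,\dots$ be i.i.d.\ vertices with mean $\theta(\eps)$. Let $\bar Z_s'$ be the average of $Z_{s+1},\dots,Z_{2s}$, and put
$$H_s:=G(\bar Z_{2s})-\tfrac12G(\bar Z_s)-\tfrac12G(\bar Z_s').$$
Affine terms cancel in $H_s$, so Lemma \ref{maurey} gives $\|H_s\|_{L_2}\le CK_2/s$. It also gives $\E[G(\bar Z_s)|\eps]\to G(\theta(\eps))$. Therefore
$$G(\theta(\eps))=\E[G(\bar Z_m)|\eps]+\sum_{s=m,2m,4m,\dots}\E[H_s|\eps].$$
Any law of $s$ vertices has relative entropy at most $s\log V$ with respect to the uniform law. Apply Lemma \ref{info} to each term and use (\ref{select}).
\end{proof}

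A {\it cap of width $\eta$} is a set $\{x\in B:x^Ty>1-\eta\}$ with $\Omega_*(y)=1$. Let $N(\eta)$ be the largest number of pairwise disjoint caps of width $\eta$. For $0<\eta\le1/2$ we have $2\le N(\eta)<\infty$.

\begin{lemma}\label{bump}
Let $0<\eta\le1/2$. Let $\chi$ vanish on $(-\infty,1-\eta]$ and have continuous derivatives with $|\chi^{(j)}|\le L_j$ on $(-\infty,1]$. If $2^n\le N(\eta)$, then $r_n(\LL)\ge|\chi(1)|/2$.
\end{lemma}

\begin{proof}
Take disjoint caps with normals $y_u$, indexed by $u\in\{0,1\}^n$, and put
$$F(\theta):=\sum_u\chi(\theta^Ty_u)\,u .$$
At each point of $B$, all terms but at most one vanish together with their derivatives. So each coordinate of $F$ obeys the bounds $L_j$. Given $\eps$, let $u$ be the indicator of $\{i:\eps_i=1\}$, and choose $\theta\in B$ with $\theta^Ty_u=1$. Then $\langle F(\theta),\eps\rangle_n=\chi(1)\sum_iu_i/n$, which has mean $\chi(1)/2$.
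\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
{\it Lower bound.} Apply Lemma \ref{bump} with $n=\lfloor\log_2N(\eta)\rfloor$ and the convex function
$$\chi(t)=\frac{(t-1+\eta)_+^{k+1}}{\eta\,(k+1)!}.$$
This gives $\log N(\eta)\le C_k\eta^{-2k}d_k$ for all $\eta\le1/2$. Theorem \ref{caps} below, which is purely geometric, then yields
$$\log V(\eta)\le\log\big(5p\log(5/\eta)\big)+C_k\eta^{-2k}d_k\sum_{j\ge0}2^{-j}\big(16(j+1)^2\big)^{2k}.$$
The series converges. By (\ref{dvo}), the first term is at most $C\eta^{-2k}d_k$, and the lower bound follows.

For the last sentence of the theorem, it remains to obtain $d_k\ge c_k\log(2p)$ from Lemma \ref{bump}. Dvoretzky's theorem gives a subspace of $(\R^p,\Omega_*)$ of dimension $m\ge c\log(2p)$ that is $1.1$-isomorphic to a Euclidean space. It contains $e^{cm}$ vectors of equal Euclidean length with pairwise angles at least $60^\circ$. Scale them so that $1/1.1\le\Omega_*(y)\le1$ and their midpoints have dual norm at most $\sqrt3/2$. Since $0.96/1.1>\sqrt3/2$, their caps of width $0.04$ are disjoint, and Lemma \ref{bump} applies.

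{\it Upper bound.} Let $h_0$ be the largest power of $1/2$ with $2kh_0\le1$. For $h=h_0,h_0/2,\dots$ put
$$\sigma_h:=\sum_{l=1}^k(-1)^{l+1}\binom kl\delta_{1-lh},\qquad F_h(x):=\int F(tx)\,d\sigma_h(t).$$
Then $F_h$ is defined on $B/(1-h)$, and $F_h\to F$ uniformly on $B$ as $h\to0$. There is a polytope $\Pi_h$ with $V(h)$ vertices and $B\subset\Pi_h\subset B/(1-h)$. Lemma \ref{polytope} with $m=1$ gives $E_n(F_{h_0})\le C_k\sqrt{\log V(h_0)/n}$.

For $h<h_0$ let $G:=F_h-F_{2h}$. On polynomials of degree less than $k$, both $\sigma_h$ and $\sigma_{2h}$ act as evaluation at 1. Their difference thus annihilates these polynomials. It is supported in $[1-2kh,1-h]$ and has total variation at most $2^{k+1}$. For $x\in\Pi_h$ and $i\in\{0,2\}$,
$$D^iG(x)=\int t^iD^iF(tx)\,d(\sigma_h-\sigma_{2h})(t).$$
The derivative of order $k-i$ of the integrand in $t$ is bounded by $C_k$. Taylor's formula gives $\|G\|_n\le C_kh^k$ and $\|D^2G\|\le C_kh^{k-2}$. By Lemma \ref{polytope} with $m=h^{-2}$,
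$$E_n(F_h-F_{2h})\le C_kh^{k-1}\sqrt{\log V(h)/n}.$$
Sum over $h$, using that $V$ is non-increasing.
\end{proof}

\begin{corollary}\label{char}
Consider any family of norms, in any dimensions, with a number $D=D(\Omega)$ attached to each. The following are equivalent.

(a) There is a $k\ge2$ such that $d_k/D$ is bounded over the family.

(b) There is an $a>0$ such that $\sup_\eta\eta^a\log V(\eta)/D$ is bounded over the family.
\end{corollary}

\begin{proof}
Take $a=2k$ in one direction, and an integer $k>1+a/2$ in the other.
\end{proof}

With $D=\log(2p)$, this describes all penalties for which $\lambda\asymp\sqrt{\log p/n}$ is valid for sufficiently smooth losses. With $D=\dl$, it describes all penalties for which the linear value is valid.

Taking a net of the extreme points of $B$ shows that $\log V(\eta)\le CD\log(1/\eta)$ in the following cases:
\begin{itemize}
\item the Lasso, with $D=\log(2p)$;
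\item the group Lasso with $m$ groups of size $s$, with $D=s+\log m$;
\item the nuclear norm on $p_1\times p_2$ matrices, with $D=p_1+p_2$.
\end{itemize}
In each case (\ref{clt}), with $\Psi$ the identity, gives $\dl\ge cD$. Hence $d_2\asymp\dl\asymp D$.

\subsection{Polynomials and analytic functions}

\begin{lemma}\label{poly}
Let $\Omega$ be symmetric, and let $\Phi:\R^p\to\R^n$ be a polynomial of degree at most $m$ with $\Phi(0)=0$. Then
$$E_n(\Phi)\le Cm^2\sqrt{\dl/n}\ \sup_{x\in B}\|\Phi(x)\|_n .$$
\end{lemma}

\begin{proof}
Normalize the supremum to 1. For $x,h\in B$, Markov's polynomial inequality on the segments from $x$ to $\pm h$ gives $\|D\Phi(x)(\pm h-x)\|_n\le2m^2$. Hence $\|D\Phi(x)\|\le2m^2$, and by iteration $\|D^j\Phi(x)\|\le(2m^2)^j$.

Let $\tilde\Phi$ be the symmetric map of $m$ arguments, affine in each, with $\tilde\Phi(x,\dots,x)=\Phi(x)$. Write $(m)_j:=m!/(m-j)!$, so that $(m)_j\ge(m/e)^j$. Taylor's formula becomes
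\begin{equation}\label{blossom}
\tilde\Phi(x+\xi_1,\dots,x+\xi_m)=\sum_{J\subset\{1,\dots,m\}}\frac{D^{|J|}\Phi(x)[\xi_i:i\in J]}{(m)_{|J|}} .
\end{equation}
Condition on $\eps$ and put $x=\theta(\eps)$. Draw $m^4$ independent vectors from the law $Q_x$ of Lemma \ref{poisson}. Let $x+\xi_1,\dots,x+\xi_m$ be their averages over $m$ groups of size $m^3$. The $\xi_i$ are independent and centered. So (\ref{blossom}) has mean $\Phi(x)$, and its terms are orthogonal.

For a $j$-linear map $T$ into a Hilbert space, we claim that
$$\E\|T[\xi_1,\dots,\xi_j]\|^2\le(4/m^3)^j\|T\|^2.$$
For $j=1$ this follows from Lemma \ref{poisson}. For the induction step, apply the case $j=1$ to $h\mapsto T[\xi_1,\dots,\xi_{j-1},h]$. This is a linear map into a Hilbert space of square integrable random vectors.

The second moment of (\ref{blossom}) is therefore at most
$$\sum_{j=0}^m\binom mj\frac{(2m^2)^{2j}(4/m^3)^j}{(m)_j^2}=\sum_{j=0}^m\frac{(16m)^j}{j!\,(m)_j}\le e^{16e}.$$
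The left hand side of (\ref{blossom}) is a fixed function of the $m^4$ draws. Apply Lemma \ref{info} with $I=10m^4A^2$, and then (\ref{select}) and (\ref{A}).
\end{proof}

Now let $\LL$ be an infinite sequence of positive numbers. Let $\cal K$ be the set of smooth $f:[0,1]\to\R$ with $f(0)=0$ and $|f^{(j)}|\le L_j$ for all $j\ge1$. Put
$$\tau_m:=\sup\{|f(1)|:f\in{\cal K},\ f'(0)=\dots=f^{(m)}(0)=0\}.$$
The next lemma is the usual Hahn--Banach argument of optimal recovery, applied along rays.

\begin{lemma}\label{approx}
If $F$ satisfies Condition \ref{cond}, then for each $m\ge0$ there is a polynomial $\Phi_m$ of degree at most $m$ with $\Phi_m(0)=0$ and $\sup_B\|F-\Phi_m\|_n\le\tau_m$.
\end{lemma}

\begin{proof}
Work in the normed space with unit ball $\cal K$. On the common kernel of the functionals $f^{(j)}(0)$, $1\le j\le m$, evaluation at 1 has norm $\tau_m$. Extend it to the whole space with the same norm. The extension differs from evaluation at 1 by a linear combination of these functionals. So there are numbers $b_j$ with
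$$\Big|f(1)-\sum_{j=1}^mb_jf^{(j)}(0)\Big|\le\tau_m,\qquad f\in{\cal K}.$$
Put $\Phi_m(x):=\sum_{j=1}^mb_jD^jF(0)[x,\dots,x]$. Apply the inequality to $f(t)=\langle F(tx),u\rangle_n$, with $x\in B$ and $\|u\|_n=1$.
\end{proof}

\begin{theorem}\label{analytic}
Let $L_j=b^jj!$ for some $b>0$. For every symmetric norm,
$$b^2\dl\le d(\LL)\le C_b\,\dl .$$
\end{theorem}

\begin{proof}
Linear maps give the lower bound. Each $f\in\cal K$ extends holomorphically to the set $U$ of complex numbers at distance less than $1/(2b)$ from $[0,1]$, with $|f|\le b+1$. Let $\phi$ map $U$ conformally onto the unit disc, with $\phi(0)=0$. Schwarz's lemma gives $\tau_m\le(b+1)|\phi(1)|^m$, where $|\phi(1)|<1$. By Lemmas \ref{poly} and \ref{approx},
$$E_n(F)\le\sum_{m\ge1}E_n(\Phi_m-\Phi_{m-1})\le C\sqrt{\dl/n}\,\sum_{m\ge1}m^2(\tau_m+\tau_{m-1}).$$
The last sum is finite and depends only on $b$.
\end{proof}

\subsection{Quasi-analytic functions}

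Let $\LL$ be infinite, positive and log-convex, that is, $L_j^2\le L_{j-1}L_{j+1}$ with $L_0:=1$. We use the Denjoy--Carleman theorem \cite[Theorems 1.3.5 and 1.3.8]{Hormander} in the following form. If $\sum_jL_{j-1}/L_j=\infty$, then a function in $\cal K$ whose derivatives all vanish at 0 is zero. If the sum is finite, there is a non-zero smooth $\chi$ of compact support with $\sup_j\|\chi^{(j)}\|_\infty/(2^jL_j)<\infty$.

\begin{theorem}\label{quasi}
For such $\LL$, the following are equivalent.

(a) $\sum_jL_{j-1}/L_j=\infty$.

(b) $r_n(\LL)\to0$ along every sequence of symmetric norms, in any dimensions, for which $\dl/n\to0$.
\end{theorem}

\begin{proof}
Assume (a). The sequence $\tau_m$ decreases to 0. Otherwise, the Arzel\`a--Ascoli theorem would give an $f\in\cal K$ with $f(1)\ne0$ and all derivatives zero at 0. By Lemmas \ref{poly} and \ref{approx},
$$r_n(\LL)\le\tau_m+Cm^2(L_1+\tau_m)\sqrt{\dl/n}$$
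for every $m$, which proves (b).

Suppose that (a) fails, and take $\eta_0$ from Lemma \ref{slope} below. Dilate and rescale $\chi$ so that $|\chi^{(j)}|\le L_j$ for all $j$. Then translate it so that it vanishes on $(-\infty,1-\eta_0]$ and $\chi(1)\ne0$. Take the sorted $\ell_1$-norm with $p=8n$. By Lemmas \ref{slope} and \ref{bump}, $\dl/n\to0$, while $r_n(\LL)\ge|\chi(1)|/2$ for all large $n$.
\end{proof}

\section{The geometry of unit balls}\label{geom.s}

\subsection{Disjoint caps and approximating polytopes}

The convex hull of a finite subset of $B$ contains $(1-\eta)B$ as soon as the subset meets every cap of width $\eta$. The next theorem shows that a small subset with this property exists unless there are many disjoint caps. Its proof combines Tur\'an's theorem with repeated averaging, which is related to the blocking argument of James \cite{James}.

\begin{theorem}\label{caps}
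Let $0<\eta\le1/2$ and $\eta_j:=\eta/(16(j+1)^2)$. For every norm on $\R^p$,
$$V(\eta)\le5p\log(5/\eta)\prod_{j\ge0}N(\eta_j)^{2^{-j}} .$$
\end{theorem}

\begin{proof}
{\it Step 1: greedy covering.} Let $\cal N$ be an $\eta/2$-net of the sphere $\{\Omega_*=1\}$, with $|{\cal N}|\le(5/\eta)^p$. Say that $x\in B$ {\it covers} $y$ if $x^Ty\ge1-\eta/2$. If some points cover all of $\cal N$, their support function is at least $1-\eta$ on the sphere. Their convex hull then contains $(1-\eta)B$.

For each non-empty $Y\subset\cal N$, consider the largest fraction of $Y$ covered by a single point. Let $\kappa>0$ be the minimum of these fractions, and fix a $Y$ attaining it. The greedy algorithm covers at least a fraction $\kappa$ of the remaining points at each step. Hence
\begin{equation}\label{greedy}
V(\eta)\le1+\kappa^{-1}p\log(5/\eta).
\end{equation}

{\it Step 2: doubling.} Put $a_j:=1-\sum_{i<j}\eta_i$, so that $a_j\ge1-\eta/8$. For a tuple $u$ of elements of $Y$, let $\bar u$ be its average. Define
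$$G_j:=\{u\in Y^{2^j}:\Omega_*(\bar u)\ge a_j\},\qquad\pi_j:=|G_j|/|Y|^{2^j}.$$
Then $\pi_0=1$. Join $u,v\in G_j$ when their concatenation belongs to $G_{j+1}$. Each $u$ is joined to itself. Let $\deg(u)$ be the number of tuples joined to $u$, including $u$.

Associate with $u\in G_j$ the cap of width $\eta_j$ with normal $\bar u/\Omega_*(\bar u)$. Every $x$ in this cap satisfies
$$x^T\bar u>a_j(1-\eta_j)\ge a_{j+1}.$$
So two tuples are joined whenever their caps meet. An independent set in the graph thus has at most $N(\eta_j)$ elements. The Caro--Wei form of Tur\'an's theorem \cite{AS} and the Cauchy--Schwarz inequality give
$$N(\eta_j)\ge\sum_{u\in G_j}\frac1{\deg(u)}\ge\frac{|G_j|^2}{\sum_u\deg(u)}\ge\frac{|G_j|^2}{|G_{j+1}|}.$$
In other words, $\pi_{j+1}\ge\pi_j^2/N(\eta_j)$. By induction,
\begin{equation}\label{double}
\pi_J^{2^{-J}}\ge\prod_{j<J}N(\eta_j)^{-2^{-j-1}} .
\end{equation}

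{\it Step 3: long tuples.} Let $\cal M$ be a finite $\eta/8$-net of $B$, and let $t=2^J$. If $u=(y_1,\dots,y_t)\in G_J$, then some $x\in\cal M$ has $x^T\bar u\ge1-\eta/4$. The numbers $1-x^Ty_i$ are non-negative with average at most $\eta/4$. So $x$ covers at least half of the $y_i$. Each $x$ covers at most a fraction $\kappa$ of $Y$, and therefore
$$\pi_J\le|{\cal M}|\,2^t\kappa^{t/2}.$$
Take $t$-th roots and let $J\to\infty$. The factor $|{\cal M}|^{1/t}$ tends to 1. Comparison with (\ref{double}) gives $\kappa^{-1}\le4\prod_jN(\eta_j)^{2^{-j}}$. Insert this in (\ref{greedy}).
\end{proof}

\subsection{The sorted $\ell_1$-ball}

\begin{lemma}\label{slope}
Let $\Omega(\theta)=\sum_r\omega_r\theta_r^*$ with $\omega_r=\sqrt{\log(ep/r)}$, where $\theta_r^*$ denotes the ordered absolute values. Then $\dl\le6\log(ep)$. There is a universal $\eta_0\in(0,1/2]$ such that $N(\eta_0)\ge e^{p/8}$ for all large $p$.
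\end{lemma}

\begin{proof}
Let $F$ be linear with $\|DF\|\le1$. The variables $\xi_j:=\sqrt n\langle F(e_j),\eps\rangle_n/\omega_1$ are sub-Gaussian with variance factor 1. So $U:=\sum_j\exp(\xi_j^2/4)/p$ satisfies $U\ge1$ and $\E U\le\sqrt2$. Now
$$(\xi_r^*)^2\le4\log(Up/r)\le4\omega_r^2U,$$
so that $\Omega_*(\xi)\le2\sqrt U$. Since $\sqrt nE_n(F)=\omega_1\E\Omega_*(\xi)$, the first claim follows.

Let $\bar\omega_m$ be the average of the first $m$ weights. A vector with $m$ entries $\pm1$ and all others zero has dual norm $1/\bar\omega_m$. By Hoeffding's inequality and a greedy choice, there are at least $e^{p/8}$ sign vectors $\sigma$, any two of which agree in at most $3p/4$ places. The vectors $\bar\omega_p\sigma$ have dual norm 1, and their midpoints have dual norm at most $\bar\omega_p/\bar\omega_{\lfloor3p/4\rfloor}$. This ratio of Riemann sums has a limit less than 1. So it is at most $1-\eta_0$ for large $p$, and the caps of width $\eta_0$ are disjoint.
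\end{proof}

Every norm has $V(\eta)\le(3/\eta)^p$. For the sorted $\ell_1$-norm, Theorem \ref{main} and Lemma \ref{bump} thus give $d_k\asymp p$ for each fixed $k\ge2$. Theorem \ref{analytic} gives order $\log p$ for analytic losses.

\subsection{A ball without symmetry}

\begin{theorem}\label{quadratic}
For all sufficiently large powers $p$ of 4, there is a norm on $\R^p$ with $\dl\le C\log p$ and $d(1,1,0)\ge cp^{1/12}$.
\end{theorem}

\begin{proof}
Identify $\R^p$ with the $q\times q$ matrices, where $q=\sqrt p$, and write $\|\cdot\|_2$ for the Frobenius norm. The $2\times2$ matrices have an orthogonal basis consisting of four signed permutation matrices. Taking tensor products gives an orthogonal basis $O_1,\dots,O_p$ of $\R^p$ consisting of orthogonal matrices.

Let $N=\lceil\exp(q^{1/6})\rceil$ and $\ell=\log N$. Draw $u_i,v_i$, $i\le N$, independently and uniformly from $\{\pm q^{-1/2}\}^q$. For a fixed matrix $H$ with $\|H\|_2=1$, the variable $q\,u_i^THv_i$ is a Rademacher chaos of order two with variance 1. By hypercontractivity \cite{Bonami}, its $L_s$-norm is at most $s$ for $s\ge2$. So its modulus exceeds $2e\ell$ with probability at most $N^{-2}$. The probability that this happens for $p$ indices $i$ is at most $N^{-p}$.

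A $1/q$-net of the unit sphere has at most $(3q)^p$ elements. For large $q$ we may therefore fix the vectors so that, for every $H$ with $\|H\|_2=1$,
\begin{equation}\label{few}
\#\{i:|u_i^THv_i|>(2e\ell+1)/q\}\le p .
\end{equation}
By Hoeffding's inequality we may also require $|u_i^Tu_j|\le1/2$ for $i\ne j$. Let $B$ be the convex hull of the matrices $\pm q^{-1/4}O_l$ and $\pm x_i$, where $x_i:=u_iv_i^T$.

{\it Linear maps.} Let $T$ be linear with $\|Tx\|_n\le1$ on $B$. Since $\|q^{-1/4}O_l\|_2^2=q^{1/2}$, the squared Hilbert--Schmidt norm of $T$ is at most $q^{3/2}$. For any set $I$ of $p^2$ indices and any unit $H$, (\ref{few}) shows that the average of $(u_i^THv_i)^2$ over $I$ is at most $C\ell^2/q^2$. By the singular value decomposition of $T$, the average of $\|Tx_i\|_n^2$ over $I$ is then at most $C\ell^2q^{-1/2}$.

It follows that $\|Tx_i\|_n^2\le C\ell^2q^{-1/2}$ for all but $p^2$ indices. Apply the sub-Gaussian maximal inequality separately to these $x_i$ and to the remaining vertices. This gives
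$$\sqrt nE_n(T)\le C\sqrt{\ell^3q^{-1/2}}+C\sqrt{\log p}\le C'\sqrt{\log p}.$$

{\it A quadratic map.} The ball $B$ lies in the unit ball of the Schatten 4-norm, so $\|xy^T\|_2\le1$ for $x,y\in B$. Hence the first two derivatives of $\Psi(x):=xx^T/2$ are bounded by 1 on $B$. The $N$ points $\Psi(x_i)=u_iu_i^T/2$ are at mutual distance at least $1/2$. Sudakov's minoration and (\ref{clt}) give $d(1,1,0)\ge c\ell\ge cp^{1/12}$.
\end{proof}

\section{Concluding remarks}\label{concl.s}

For linear losses, the tuning parameter is governed by the Euclidean subspaces of the dual norm. For smooth losses, it is governed by the size of the dictionary needed to write the penalty as an $\ell_1$-penalty. The two quantities agree for the Lasso, the group Lasso and the nuclear norm, and they are exponentially far apart for the sorted $\ell_1$-norm.

Three limitations should be noted. The two sides of (\ref{main.eq}) differ by one power of $\eta$ and a sum over scales, which is why Corollary \ref{char} does not fix $k$. The lower bound concerns the supremum over $n$, and not each sample size. Finally, smoothness is assumed on the ball only. Losses that satisfy the same bounds on all of $\R^p$ form a smaller class, and we have not determined its effective dimension.

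\section{Proofs of Lemmas \ref{maurey} and \ref{poisson}}\label{proofs.s}

\begin{proof}[Proof of Lemma \ref{maurey}]
Rescale so that $\Delta=K=1$. The points
$$S_i:=\theta+\frac1m\sum_{l\le i}(Z_l-\theta),\qquad0\le i\le m,$$
lie in $\Pi$, and $S_m=\bar Z_m$. Let $\gamma$ be the supremum of
$$\|[DF(S_i)-DF(\theta)](a-b)\|_{L_2}$$
over $i\le m$, over $a,b\in\Pi$, and over {\it all} $F$ with $\|D^2F\|\le1$. Clearly $\gamma\le1$.

Expand each of the increments $F(S_l)-F(S_{l-1})$. Up to an error of norm at most $1/m$, the remainder $F(S_i)-F(\theta)-DF(\theta)(S_i-\theta)$ equals
$$\frac1m\sum_{l\le i}[DF(S_{l-1})-DF(\theta)](Z_l-\theta).$$
Since $Z_l$ is independent of $Z_1,\dots,Z_{l-1}$, the summands are martingale differences of $L_2$-norm at most $\gamma$. Thus
\begin{equation}\label{rem}
\|F(S_i)-F(\theta)-DF(\theta)(S_i-\theta)\|_{L_2}\le\gamma/\sqrt m+1/m .
\end{equation}
It remains to show that $\gamma\le21/\sqrt m$. We may assume $m>16$, and put $t:=4/\sqrt m<1$.

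Fix $F$, and subtract a linear map so that $DF(\theta)=0$. For $a\in\Pi$, let $F_a(x):=F((1-t)x+ta)$. Then $\|D^2F_a\|\le1$ on $\Pi$ and $\|DF_a(\theta)\|\le t$. Applying (\ref{rem}) to $F_a$ gives
$$\|F_a(S_i)-F_a(\theta)\|_{L_2}\le\frac{\gamma+t}{\sqrt m}+\frac1m=\frac{\gamma t}4+\frac{5t^2}{16}.$$
The segment from $(1-t)x+tb$ to $(1-t)x+ta$ lies within distance $t$ of $x$. Hence for all $x\in\Pi$,
$$\|F_a(x)-F_b(x)-tDF(x)(a-b)\|_n\le t^2 .$$
Use this at $x=S_i$ and at $x=\theta$, subtract, and take the supremum. We obtain $t\gamma\le2t^2+\gamma t/2+5t^2/8$. So $\gamma\le21t/4=21/\sqrt m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{poisson}]
{\it Step 1: consequences of symmetry.} Since $l_r$ is non-increasing, every $x\in B$ satisfies
\begin{equation}\label{decay}
\|x\|_2\le\frac1\beta,\qquad\sum_rx_r^*\sqrt{l_r}\le\frac A\beta,\qquad x_r^*\le\frac A{\beta r\sqrt{l_r}} .
\end{equation}
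Choose $h$ non-negative and non-increasing with $\|h\|_2=1$ and $\Omega(h)=\beta$. Let $m$ be the least index with $\sum_{r\le m}h_r^2\ge1/2$. Apply (\ref{decay}) to $h/\beta$. Since $r\log(ep/r)$ increases on $[1,p]$,
$$\frac12\le\sum_{r\ge m}h_r^2\le\sum_{r\ge m}h_r\sqrt{l_r}\,\frac A{rl_r}\le\frac{A^2}{m\log(ep/m)} .$$
So $m\log(ep/m)\le2A^2$.

Let $\|Tx\|\le\Omega(x)$ for all $x$, and put $w_j:=\|Te_j\|^2$. Averaging over signs gives $\sum_jw_jx_j^2\le\Omega(x)^2$. Taking for $x$ a permutation of $h$, we get $\sum_rw_r^*h_r^2\le\beta^2$. Chebyshev's sum inequality on the first $m$ terms then yields
\begin{equation}\label{top}
\sum_{r\le m}w_r^*\le2\beta^2m .
\end{equation}

{\it Step 2: the laws.} Define step sizes and intensities by
$$s_0:=\frac1{\beta\sqrt m},\quad\nu_0:=\frac mp,\qquad s_l:=\frac{\sqrt l}{\beta A},\quad\nu_l:=\frac{A^2e^{-l}}p\quad(1\le l\le l_1).$$
Consider
$$Z=\sum_{j=1}^p\sum_{\sigma=\pm1}\sum_{l=0}^{l_1}\sigma s_lN_{j,\sigma,l}\,e_j$$
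with independent Poisson counts $N_{j,\sigma,l}$. Under $Q$, the count $N_{j,\sigma,l}$ has mean $\nu_l$.

Given $x\in B$, rank the coordinates by decreasing $|x_j|$. A coordinate of rank $r$ gets level $l(j)=0$ if $r\le m$, and level $l(j)=l_r$ otherwise. Under $Q_x$, the count with index $(j,{\rm sign}\,x_j,l(j))$ has mean $\mu_j:=|x_j|/s_{l(j)}$, and all other counts are zero. Then $\E Z=x$, and the coordinates of $Z$ are independent with variances $v_j=s_{l(j)}|x_j|$.

{\it Step 3: variance.} We have $\E\|T(Z-x)\|^2=\sum_jw_jv_j$. On the $m$ coordinates of level 0, $v_j\le(x_j^2+s_0^2)/2$. By (\ref{top}) they contribute at most $3/2$. On the other coordinates, (\ref{decay}) gives $v_j\le1/(\beta^2m)$ and $\sum v_j\le1/\beta^2$. They contribute at most $\sum_{r\le m}w_r^*/(\beta^2m)\le2$. The total is less than 4.

{\it Step 4: relative entropy.} For Poisson laws with means $\mu$ and $\nu$, the relative entropy is $\mu\log(\mu/\nu)-\mu+\nu$. Passing from the counts to $Z$ can only decrease it. The intensities under $Q$ sum to at most $2m+2A^2\le6A^2$. So
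$$\KL(Q_x\|Q)\le6A^2+\sum_j\mu_j\log(\mu_j/\nu_{l(j)}).$$
At level 0 we have $\sum\mu_j^2\le m$, and hence $\sum\mu_j\le m$. These coordinates contribute at most $m+m\log(p/m)\le2A^2$.

A coordinate of rank $r>m$ has $\mu_j\le A^2/r$, so that $\mu_j/\nu_{l_r}\le e^{l_r}p/r\le e^{2l_r}$. These coordinates contribute at most
$$2\beta A\sum_rx_r^*\sqrt{l_r}\le2A^2 .$$
Altogether, $\KL(Q_x\|Q)\le10A^2$.
\end{proof}

\end{document}
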